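# When Missingness Identifies the Clusters: Informative View Missingness Halves Kruskal's Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view clustering infers latent groups from several descriptions of each sample, and which descriptions are available often depends on the group. Such missingness is known to help in assigning samples once a model has been learned. We show that it also changes which models can be learned. Suppose each sample shows $s$ views of Kruskal rank $\kappa$. Under uninformative missingness, the sharp condition for identifying $K$ clusters is $s(\kappa-1)\ge 2K-1$. We prove that for almost every unknown cluster-dependent mechanism on enough views, the sharp condition is $s(\kappa-1)\ge K$. In particular, deleting views can make an unidentifiable mixture identifiable. For views of full rank we treat every mechanism that connects the views: one spectral gap $\lambda$, computed from the mechanism alone, decides identifiability and gives the local minimax risk $\min\{1,1/(N\lambda)\}$. A spectral estimator attains this risk without knowing the mechanism. Finally, we identify a continuous latent content from only two noisy views per sample.

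## 1 Introduction

In incomplete multi-view clustering, a sample reveals only some of its views. Anonymous (2026) argues that the set of revealed views should be modeled as an effect of the latent semantics. That paper proposes the federated method CFIMC and proves that the missing pattern is evidence about the cluster. Its guarantees, however, rely on oracle memberships, consistent propensities, or views that determine the latent content exactly. They leave open whether the clusters and the mechanism can be recovered together from noisy, unlabeled, incomplete data.

**Related work.** For complete data, identifiability follows from the theorem of Kruskal (1977) and its multiway form (Sidiropoulos & Bro, 2000; Allman et al., 2009). These require $s(\kappa-1)\ge 2K-1$. This means three views when the components are linearly independent, and $2K-1$ views when they are merely distinct. Neither count can be lowered (Hall & Zhou, 2003; Teicher, 1963). Recovery from low-order marginals assumes that all marginals share their mixing weights (Kargas et al., 2018), and recovery from pairs needs anchor-type conditions (Ibrahim & Fu, 2021; Ritchie et al., 2020). Work on clustering with nonignorable missingness obtains identifiability by reduction to complete-data theorems (du Roy de Chaumaray & Marbac, 2023; Sportisse et al., 2024). Appendix A discusses further work and the origins of our techniques.

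**Missingness can identify.** If the mask were an ordinary extra view of rank $K$, Kruskal's condition would become $s(\kappa-1)\ge K$. But each value of the mask reveals a different set of views. We therefore see only one slice of each tensor to which Kruskal's theorem might be applied, and each slice has its own unknown weights. The analogy can fail outright: with three overlapping views observed in pairs, no positive mechanism identifies the clusters. This raises three problems.

**Problem 1: how many views must a sample show?** **Problem 2: which mechanisms identify the clusters, and from how many samples?** **Problem 3: does the effect extend to continuous content?** Our contributions are as follows.

- We prove that $s(\kappa-1)\ge K$ is the sharp threshold (Theorem 3.1). The views need not be generic. For $s\ge3$ and enough views, one generic mechanism works for all mixtures at once.
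- For full-rank views we give a necessary and sufficient condition on the mechanism, allowing structural zeros (Theorem 3.3). With pairs only, the pattern log-odds must fail to be additive over views.
- We determine the minimax risk up to constants that are uniform over mechanisms (Theorem 3.5).
- We identify continuous content, and all counterfactual views, from noisy pairs (Theorem 3.6).

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$ and assume $K,M\ge2$. Appendix B proves all results.

**Definition 2.1 (Model).** A sample has a cluster $Y\in[K]$, views $X^{(1)},\dots,X^{(M)}$ in standard Borel spaces, and a nonempty pattern $R\subseteq[M]$ of visible views. Given $Y=k$, the pattern and the views are mutually independent and $X^{(m)}\sim P_k^{(m)}$. The *mechanism* is the array $w_k(S)=\Pr(Y=k,R=S)$, and $p_S=\sum_k w_k(S)$. A model $\theta=(P,w)$ has the observed law

$$F_S=\sum_{k=1}^K w_k(S)\bigotimes_{m\in S}P_k^{(m)},\qquad \emptyset\ne S\subseteq[M]. \tag{1}$$

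It is *identifiable* if every model with at most $K$ clusters and the same observed law is a relabeling of it. No other assumption is placed on the competing model.

A view has *Kruskal rank at least $\kappa$* if any $\kappa$ of its $K$ laws are linearly independent. For $\kappa=2$ this says that the laws are distinct. We measure error by

$$\ell(\theta',\theta)=\min_{\pi\in\mathfrak S_K}\sum_k\Big[\sum_m\big\|P_k'^{(m)}-P_{\pi(k)}^{(m)}\big\|_1+\sum_S\big|w_k'(S)-w_{\pi(k)}(S)\big|\Big].$$

A family of patterns *connects* $[M]$ if the graph joining views that share one of these patterns is connected. The next assumption is used only in Sections 3.2 and 3.3.

**Assumption 2.2 (Full-rank views).** For some $\eta>0$:

- *(i) Rank:* the laws $P_1^{(m)},\dots,P_K^{(m)}$ are linearly independent for each $m$.
- *(ii) Connectivity:* for each $k$, the patterns with $w_k(S)\ge\eta$ connect $[M]$.
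- *(iii) Overlap:* $P_k^{(m)}\ge\eta P_l^{(m)}$ and $w_k(\{m\})\ge\eta\, w_l(\{m\})$ for all $m,k,l$.

**Scope.** Overlap excludes anchors and is needed only for negative results. Definition 2.1 is the causal model of Anonymous (2026) with finitely many content values, each treated as a cluster. We drop that paper's assumption that views go missing independently given the content, and we do not require complete cases.

## 3 Identification through the Mask

### 3.1 The Number of Views per Sample

In this subsection, the patterns are the $s$-element subsets of $[M]$. "Almost every" refers to Lebesgue measure on the simplex of mechanisms with these patterns.

**Theorem 3.1 (Kruskal's bound is halved).** *Let $2\le\kappa\le K$ and $s(\kappa-1)\ge K$.*

1. *Suppose $\binom Ms>MK(\kappa-1)$. For every family of views of Kruskal rank at least $\kappa$, the model is identifiable for almost every $w$.*
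2. *Suppose $\binom{M-1}{s-1}>2MK(\kappa-1)$. Then almost every $w$ makes the model identifiable simultaneously for all such families.*
3. *In part 1, suppose the views take finitely many values. For almost every $w$, the least-squares fit of (1) to $N$ independent samples satisfies $\mathbb E\,\ell^2=O(1/N)$.*

*The threshold is sharp. For every $M$ there are views of Kruskal rank $\kappa$ with both of the following properties. If $s(\kappa-1)\le K-1$, no strictly positive $w$ makes the model identifiable. If $s(\kappa-1)\le 2K-2$, no strictly positive $w$ with $R$ independent of $Y$ does.*

For fixed $K,\kappa,s$, part 1 applies to all large $M$, and so does part 2 when $s\ge3$.

The proof shows that one generic mixture per pattern reveals, for nearly all patterns, the whole linear span of the $K$ product laws. A competitor has only $MK(\kappa-1)$ relevant parameters, and each pattern on which it has the wrong span uses up one of them. Above the threshold, the span determines its $K$ generators.

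**Corollary 3.2 (Deleting views can identify).** *Let $K\ge6$ and $M=K+4$. Almost every mechanism that hides four views per sample identifies every mixture whose components are distinct in each view. Some of these mixtures are not identifiable from complete data.*

### 3.2 Which Mechanisms Identify

For clusters $k\ne l$ and $x,y\in\mathbb R^M$, define

$$\begin{aligned}Q_{kl}(x,y)={}&\sum_{S=\{u,v\}}\frac{\big(w_l(S)x_u-w_k(S)y_v\big)^2+\big(w_l(S)x_v-w_k(S)y_u\big)^2}{p_S}\\&+\sum_{|S|\ge3}\ \sum_{u\in S}\frac{w_l(S)^2x_u^2+w_k(S)^2y_u^2}{p_S}.\end{aligned}$$

The first sum is over two-element patterns, and patterns with $p_S=0$ are omitted. The *missingness gap* is

$$\lambda(w)=\min_{k\ne l}\ \min_{\|x\|^2+\|y\|^2=1}Q_{kl}(x,y). \tag{2}$$

It is the least eigenvalue of finitely many $2M\times2M$ matrices and does not involve the views. Taking $x=e_1$ and $y=0$ shows that $\lambda\le1$.

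**Theorem 3.3 (Exact criterion).** *Let Assumption 2.2(i) and (ii) hold.*

1. *If $\lambda(w)>0$, the model is identifiable.*
2. *If $\lambda(w)=0$ and overlap holds, it is not. For $M\ge3$, the law of $(X^{(1)},\dots,X^{(M)})$ is then not determined either.*

Call a function on a set of pairs *additive* if it has the form $\{u,v\}\mapsto a_u+a_v$.

**Corollary 3.4 (Interactions identify).**

1. *Suppose all clusters have the same possible patterns, and these connect $[M]$. Then $\lambda>0$ if and only if some pattern has at least three views, or $\log(w_k/w_l)$ is non-additive on the observed pairs for every $k\ne l$.*
2. *Suppose in addition that no pattern has more than two views. If the graph of pairs is a tree, or has exactly one cycle and that cycle is odd, then $\lambda=0$ for all $w$. For every other graph, $\lambda>0$ for almost every $w$.*
3. *Suppose $M\ge3$ and $w_k(S)\ge\eta$ for all pairs $S$ and all $k$. Then, with constants depending only on $M$ and $\eta$,*

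$$\lambda\asymp\min_{k\ne l}\Bigg[\sum_{|S|\ge3}\frac{w_k(S)^2+w_l(S)^2}{p_S}+\min_{a\in\mathbb R^M}\sum_{u<v}\Big(\log\frac{w_k(\{u,v\})}{w_l(\{u,v\})}-a_u-a_v\Big)^2\Bigg].$$

The evidence term of CFIMC is additive over views. On pairs, it is thus exactly the part of the pattern log-odds that can help assignment but cannot identify the model.

### 3.3 The Sample Cost

Let each view take $d$ values, and let $A_m$ be the $d\times K$ matrix with columns $P_k^{(m)}$. General views can be quantized, since linearly independent laws remain so on some finite partition. Let $\hat F_S$ and $\hat p_S$ be the empirical versions of $F_S$ and $p_S$. We write $Z\cdot_uT$ for the action of a matrix $Z$ on mode $u$ of a tensor $T$.

**Algorithm 1 (Spectral synchronization).**

1. Set $\hat G_S=\hat F_S/\sqrt{\hat p_S}$, with $\hat G_S=0$ if $\hat p_S=0$.
2. For each view $u$, concatenate the mode-$u$ unfoldings of $\hat G_S$ over $S\ni u$ with $|S|\ge2$. Let $U_u$ contain the top $K$ left singular vectors. Set $\hat H_S=(\bigotimes_{u\in S}U_u^\top)\hat G_S$.
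3. On tuples $Z=(Z_u)_{u\in[M]}$ of $K\times K$ matrices, form the linear map
$$\hat{\mathcal L}Z=\big(Z_u\cdot_u\hat H_S-Z_v\cdot_v\hat H_S\big)_{S,\ u<v\text{ in }S}.$$
Let $Z^1,\dots,Z^K$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $\hat{\mathcal L}^*\hat{\mathcal L}$.
4. Among the tuples $Z(\tau)=\sum_j\tau^{j-1}Z^j$ with $\tau\in\{1/K^3,2/K^3,\dots,1\}$, choose one that maximizes the least distance between two eigenvalues of $Z_1(\tau)$.
5. For each $u$, order the eigenvectors of $Z_u(\tau)$ by eigenvalue. Multiply them by $U_u$, scale them to sum to one, and project them onto the simplex. These are the estimates $\hat P_k^{(u)}$.
6. Fit $\hat w$ in (1) by least squares and project it onto the simplex.

If a step is undefined, the algorithm returns any fixed model. It needs one upload of the quantized views and no initialization.

**Theorem 3.5 (Minimax risk).** *Let Assumption 2.2(ii) hold and $\sigma_{\min}(A_m)\ge\sigma>0$ for all $m$. There are $c,C>0$, depending only on $K,M,d,\sigma,\eta$, with the following properties.*

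1. *Algorithm 1 satisfies $\mathbb E\,\ell(\hat\theta,\theta)^2\le C\min\{1,1/(N\lambda(w))\}$.*
2. *Suppose overlap holds. For every $N$ there is a model $\theta'$ that satisfies these assumptions with constants $\sigma/2,\eta/2$, whose weights and gap are within a factor two of those of $\theta$, and for which every estimator obeys*
$$\max_{\vartheta\in\{\theta,\theta'\}}\mathbb E_\vartheta\,\ell(\hat\theta,\vartheta)^2\ge c\min\{1,1/(N\lambda(w))\}.$$

The joint law of $(Y,R,X^{(1:M)})$ is Lipschitz in $\theta$. Hence its estimation error, and the excess error of the plug-in Bayes clustering rule, are both at most $C\ell$.

### 3.4 Continuous Content

Now replace $Y$ by a content $C$ with law $\mu$ on a standard Borel space. The views have kernels $P^{(m)}(\cdot\mid c)$, and $\varpi_S(c)=\Pr(R=S\mid C=c)$. A view is *injective* if $\int f(c)P^{(m)}(\cdot\mid c)\,d\mu=0$ with $f\in L^1(\mu)$ implies $f=0$.

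Let $M\ge4$. Call a model *admissible* if all views are injective and $\varpi_{\{1,v\}},\varpi_{\{2,v\}}>0$ for all $v\ge3$. Define the cross-ratios

$$H=(r_v/r_3)_{v=4}^M,\qquad r_v=\varpi_{\{1,v\}}/\varpi_{\{2,v\}}.$$

**Theorem 3.6 (Continuous content from noisy pairs).** *Consider an admissible model in which $H$ is bounded and one-to-one. Suppose that for every multi-index $\alpha$ there are integrable statistics with*

$$\mathbb E[\phi_\alpha(X^{(1)})\mid C]=H(C)^\alpha,\qquad \mathbb E[\psi_\alpha(X^{(2)})\mid C]=r_3(C)H(C)^\alpha.$$

*Then every admissible model with the same observed law equals it up to an almost surely invertible relabeling of the content. In particular, the conditional law of the missing views given the observed data is identified.*

Unbiased estimation here replaces the exact content recovery assumed by Anonymous (2026).

## 4 Worked Examples

**A flat visibility table that identifies.** Take $K=2$, $M=4$ and $0\le\delta\le\frac12$, and set

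$$w_1(12)=w_1(34)=w_2(23)=w_2(14)=\tfrac{1+\delta}8,\qquad w_2(12)=w_2(34)=w_1(23)=w_1(14)=\tfrac{1-\delta}8.$$

Each view is visible with probability $\frac12$ in both clusters, so a per-view propensity table detects nothing. The form $Q_{12}$ splits into two copies of $\frac1{16}\sum_{i\in\mathbb Z/4}((1-\delta)z_i-(1+\delta)z_{i+1})^2$. Hence $\lambda=\delta^2/4$, and the minimax risk has order $\min\{1,1/(N\delta^2)\}$.

**A revealing mask that does not identify.** On the same four pairs, let $w_k(\{u,v\})\propto o_{ku}o_{kv}$ with $o_1=(T,T,1,1)$ and $o_2=(1,1,T,T)$. For large $T$ the pattern almost reveals the cluster. Yet the log-odds are additive, so $\lambda=0$ for every $T$.

**Gaussian views with logit missingness.** Let $C\in\mathbb R^q$ be bounded. For $m=1,2$ let $X^{(m)}=L_mC+\xi_m$, where $L_m$ has full column rank and $\xi_m$ is independent Gaussian noise. Let the other views be any injective views, and let $\varpi_S(c)\propto\exp(a_S+b_S^\top c)$ on pairs.

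The functions in Theorem 3.6 are then multiples of exponentials $e^{t^\top c}$. If $L_m^\top\omega=t$, a multiple of $e^{\omega^\top X^{(m)}}$ estimates such a function without bias. Also, $H$ is one-to-one when the vectors $b_{1v}-b_{2v}-b_{13}+b_{23}$ span $\mathbb R^q$. So for $M\ge q+3$ and almost every $b$, pairs identify the model among all admissible nonparametric models.

## 5 Conclusions and Future Work

A generic informative mask lowers Kruskal's threshold from $2K-1$ to $K$. For full-rank views, one spectral gap determines both whether a mechanism identifies the clusters and how many samples it needs.

Three limitations remain. (1) For views of deficient rank, we give neither an efficient algorithm nor an explicit test of the mechanism, and we do not claim that the bounds on $M$ are optimal. (2) The constants in Theorem 3.5 are not optimized in $K$, $M$ or $d$. (3) For continuous content, our condition is only sufficient.

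## A Detailed Related Work

**Varying weights.** Covariates that shift mixing weights are a known source of identification (Henry et al., 2014). There the same outcomes are observed under several weight vectors, whereas here each set of views is observed under only one. Gao & Sick (2026) use visibility to separate latent factors in a dynamical model with injective readouts and a full view.

**Coupled factorizations.** The closest algebraic relative of Corollary 3.4(1) is independent vector analysis (Anderson et al., 2014). In that model, separation fails when Gaussian source covariances agree up to diagonal scaling. It observes all covariance blocks, including those within a view. Gong et al. (2018) use several slices for each pair. Theorem 3.3 allows an arbitrary hypergraph of patterns with structural zeros, one slice per pattern, and no within-view blocks.

**Techniques.** Counting parameters against generic measurements is classical (Sontag, 2002; Balan et al., 2006). We apply it to spans, which removes the unknown weights from the count. Lemma B.2(b) is a known fact of Kruskal type and also follows from Lovitz & Petrov (2023); we prove it for completeness. The binomial examples follow Teicher (1963). Algorithm 1 computes an analogue of the centroid of a tensor (Brooksbank et al., 2020). It is related to the adjoint-algebra method of Chandra et al. (2024) and ends with simultaneous diagonalization, as in Anandkumar et al. (2012). The statistics in Theorem 3.6 are analogous to the bridge functions of Miao et al. (2018).

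## B Proofs

### B.1 Conventions and Auxiliary Results

We write $w(S)=(w_k(S))_k$ and $D_S=\sum_kw_k(S)e_k^{\otimes S}$. Tensor norms are Euclidean. On a finite-dimensional space of signed measures, every linear functional is integration against a simple function, because indicators separate measures.

**Lemma B.1 (Counting).** *Let $\mathcal B$ be a semialgebraic set, and let $\mathcal T$ be a family of more than $\dim\mathcal B$ patterns. For $b\in\mathcal B$ and $S\in\mathcal T$, let $V_S(b)\subsetneq\mathbb R^K$ be a linear subspace depending semialgebraically on $b$. For almost every $w$, no $b\in\mathcal B$ satisfies $w(S)\in V_S(b)$ for all $S\in\mathcal T$.*

*Proof.* We use two standard facts about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3). Projection does not increase dimension. A set with fibers of dimension at most $f$ over a base of dimension $D$ has dimension at most $D+f$.

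Let $w$ range over all real arrays, a space of dimension $n$. The set of offending pairs $(b,w)$ has fibers of dimension at most $n-|\mathcal T|$ over $\mathcal B$. Its projection to $w$ therefore has dimension less than $n$. This projection is a cone, so it meets the simplex in a null set. ∎

Call $a=(a_{mk})_{m\in[M],k\in[K]}$ an *array* if each $a_{mk}\in\mathbb R^\kappa$ has first coordinate 1. Put $a_{S,k}=\bigotimes_{m\in S}a_{mk}$ and $L_S(a)=\operatorname{span}_k a_{S,k}$.

**Lemma B.2 (A span determines its generators).** *Let $2\le\kappa\le K$, $|S|=s$ and $s(\kappa-1)\ge K$. Suppose that for each $m$, any $\kappa$ of the vectors $a_{mk}$ are independent.*

*(a) The tensors $a_{S,k}$ are independent.*

*(b) Every nonzero product tensor in $L_S(a)$ is a multiple of some $a_{S,k}$.*

*(c) Let $\dot a_{S,k}$ be the derivative of $a_{S,k}$ along vectors $\dot a_{mk}$ with first coordinate 0. If $\dot a_{S,k}\in L_S(a)$, then $\dot a_{mk}=0$ for all $m\in S$.*

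*Proof.* In one view, a functional can annihilate any $\kappa-1$ indices while sparing a given other index $k$. So a product functional on $j$ views can annihilate any $j(\kappa-1)$ indices while sparing $k$. Taking $j=s$ proves (a). Note also that

$$1\le K-\kappa+1\le(s-1)(\kappa-1). \tag{3}$$

(b) Suppose $\bigotimes_m b_m=\sum_{k\in I}c_ka_{S,k}$, where $|I|\ge2$ and all $c_k\ne0$. Fix $m\in S$ and put $\rho=\min(\kappa,|I|)$. Choose $\rho$ indices in $I$, and let $J$ consist of $\rho-2$ of them. The span of $b_m$ and $\{a_{mj}\}_{j\in J}$ has dimension less than $\rho$. It therefore misses $a_{mk}$ for one of the other two chosen indices $k$.

In view $m$, annihilate this span and spare $k$. By (3), the other views can annihilate the remaining $|I|-\rho+1$ indices of $I$ and spare $k$. The resulting functional is zero on the left side and nonzero on the right, a contradiction.

(c) Suppose $\dot a_{mk}\ne0$. Then $a_{mk}$ and $\dot a_{mk}$ are independent, and some $\kappa-2$ vectors $a_{mj}$ complete them to a basis. In view $m$, annihilate every basis vector except $\dot a_{mk}$. By (3), the other views can annihilate the remaining $K-\kappa+1$ indices and spare $k$. This functional vanishes on $L_S(a)$ but not on $\dot a_{S,k}$. ∎

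### B.2 Proofs for Section 3.1

**Proof of Theorem 3.1.**

*Step 1 (reduction to arrays).* Choose bounded maps $f_m$ from view $m$ to $\mathbb R^\kappa$, with first coordinate 1, so that $a_{mk}=\int f_m\,dP_k^{(m)}$ satisfies the hypothesis of Lemma B.2. Such maps exist. On the span of any $\kappa$ of the laws, total mass extends to a basis of the dual space. So each relevant determinant is a nonzero polynomial in the other $\kappa-1$ functionals, and we can avoid the zeros of finitely many such polynomials.

A competitor $(P',w')$, padded to $K$ clusters, gives an array $b_{mj}=\int f_m\,dP_j'^{(m)}$. By (1),

$$\sum_kw_k(S)a_{S,k}=\sum_jw'_j(S)b_{S,j}\in L_S(b). \tag{4}$$

*Step 2 (good and bad patterns).* Call $S$ *good* if $L_S(a)\subseteq L_S(b)$, and *bad* otherwise. For a bad pattern, (4) places $w(S)$ in the proper subspace

$$V_S(a,b)=\Big\{z\in\mathbb R^K:\sum_kz_ka_{S,k}\in L_S(b)\Big\}.$$

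For a good pattern, Lemma B.2(a) shows that the $b_{S,j}$ form a basis of $L_S(a)$. Lemma B.2(b) and the normalization of first coordinates then give a permutation $\pi_S$ with

$$b_{mj}=a_{m,\pi_S(j)}\qquad(m\in S,\ j\in[K]).$$

Overlapping good patterns have the same permutation, since the vectors $a_{mk}$ of one view are distinct.

*Step 3 (connected good patterns suffice).* Suppose the good patterns connect $[M]$. After relabeling, $b=a$, and then (4) gives $w'=w$. Taking one-view marginals in (1) gives

$$\sum_kw_k(S)\big(P_k'^{(u)}-P_k^{(u)}\big)=0\qquad\text{for all }S\ni u. \tag{5}$$

Under either counting hypothesis, each view lies in more than $K$ patterns. So for almost every $w$, the vectors $w(S)$ with $S\ni u$ span $\mathbb R^K$ for every $u$. Then (5) gives $P'=P$.

*Step 4 (part 1).* Fix $a$. Take a set $U\subseteq[M]$ and a permutation for each view outside $U$. The arrays $b$ that agree outside $U$ with the correspondingly permuted $a$ form an affine space of dimension $|U|K(\kappa-1)$. For each family $\mathcal T$ of more than $|U|K(\kappa-1)$ patterns, apply Lemma B.1 to the arrays in this space for which all of $\mathcal T$ is bad. There are finitely many such choices, so we discard only a null set of $w$.

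Given a competitor, let $U$ be the set of views that lie in no good pattern. By Step 2, $b$ belongs to one of the affine spaces for $U$. Hence there are at most $|U|K(\kappa-1)$ bad patterns. Every pattern meeting $U$ is bad, and the number of these is at least

$$\frac{|U|}s\binom{M-1}{s-1}=\frac{|U|}M\binom Ms.$$

This exceeds $|U|K(\kappa-1)$ unless $U$ is empty. So $U$ is empty, there are no bad patterns, and Step 3 applies.

*Step 5 (part 2).* Apply Lemma B.1 with the pair $(a,b)$ as the parameter. For almost every $w$, every pair of arrays satisfying (4) has at most $2MK(\kappa-1)$ bad patterns. This null set does not depend on the views.

A partition of $[M]$ into nonempty sets of sizes $j$ and $M-j$ is crossed by

$$\binom Ms-\binom js-\binom{M-j}s\ge\binom{M-1}{s-1}$$

patterns, by convexity of $j\mapsto\binom js$ and $s\ge2$. So a good pattern crosses every such partition, and Step 3 applies.

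*Step 6 (part 3).* We show that the differential of $\theta\mapsto F$ is injective for almost every $w$. Let $(\dot P,\dot w)$ lie in its kernel, where each $\dot P_k^{(m)}$ has mass zero. Put $\dot a_{mk}=\int f_m\,d\dot P_k^{(m)}$. Then $\sum_kw_k(S)\dot a_{S,k}\in L_S(a)$ for every $S$.

Now call $S$ good if $\dot a_{S,k}\in L_S(a)$ for all $k$. A bad pattern again confines $w(S)$ to a proper subspace, which depends semialgebraically on $\dot a$. By Lemma B.2(c), $\dot a$ vanishes outside the set $U$ of views in no good pattern. It thus has $|U|K(\kappa-1)$ free coordinates. The count of Step 4 gives $U=\emptyset$ for almost every $w$. So $\dot a=0$, then $\dot w=0$ by Lemma B.2(a), and $\dot P=0$ as in (5).

The space of models with these patterns is compact. Together with part 1, injectivity of the differential gives $\ell(\theta',\theta)\le C_\theta\|F'-F\|$ for all $\theta'$ in this space. The least-squares fit has $\|F'-F\|\le2\|\hat F-F\|$, and $\mathbb E\|\hat F-F\|^2\le1/N$.

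*Step 7 (sharpness).* Let $P_k^{(m)}=\operatorname{Binomial}(\kappa-1,t_k)$ with distinct $t_k\in(0,1)$. By the Vandermonde determinant, the Kruskal rank is $\kappa$. The law $F_S$ depends only on the moments $\sum_kw_k(S)t_k^j$ for $0\le j\le s(\kappa-1)$.

Suppose $s(\kappa-1)\le K-1$. Move the $t_k$ slightly, and for each $S$ solve the Vandermonde system that restores the moments of orders $0,\dots,K-1$. The new weights remain positive, and the observed law is unchanged.

Suppose instead that $w_k(S)=\nu_kp_S$ and $s(\kappa-1)\le2K-2$. The map from $(\nu,t)$ to the moments of orders $0,\dots,2K-1$ has an invertible Jacobian, a confluent Vandermonde matrix with rescaled columns. By the inverse function theorem, we can vary the last moment while fixing the others. This changes the model but not the observed law. ∎

**Proof of Corollary 3.2.** Take $\kappa=2$ and $s=K$. The hypothesis of Theorem 3.1(2) becomes $(K+1)(K+2)(K+3)>48(K+4)$, which holds for $K\ge6$. Complete data have $s=K+4\le2K-2$, so the sharpness statement applies. ∎

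### B.3 Proofs for Section 3.2

For a tuple $Z=(Z_u)$ of $K\times K$ matrices, put

$$\mathcal E(Z)=\sum_S\frac1{p_S}\sum_{u<v\text{ in }S}\|Z_u\cdot_uD_S-Z_v\cdot_vD_S\|^2.$$

Let $\mathcal D$ be the $K$-dimensional space of tuples in which all $Z_u$ equal one diagonal matrix. Clearly $\mathcal E$ vanishes on $\mathcal D$.

**Lemma B.3 (Coercivity).** *Under Assumption 2.2(ii), $\mathcal E(Z)\ge c\lambda\operatorname{dist}(Z,\mathcal D)^2$, where $c>0$ depends only on $M$ and $\eta$.*

*Proof.* For $k<l$, put $x_u=(Z_u)_{kl}$ and $y_u=(Z_u)_{lk}$. Consider the entries of $Z_u\cdot_uD_S-Z_v\cdot_vD_S$.

- If $S=\{u,v\}$, the entries at $(k,l)$ and $(l,k)$ are $w_l(S)x_u-w_k(S)y_v$ and $w_k(S)y_u-w_l(S)x_v$.
- If $|S|\ge3$, the entry with $k$ in mode $u$ and $l$ elsewhere is $w_l(S)x_u$. Exchanging $k$ and $l$ gives $w_k(S)y_u$. The same holds for $v$, up to sign.
- The entry at $(k,\dots,k)$ is $w_k(S)\big((Z_u)_{kk}-(Z_v)_{kk}\big)$.

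All these positions are distinct. The first two kinds contribute at least $\sum_{k<l}Q_{kl}$, which is at least $\lambda$ times the sum of squared off-diagonal entries of $Z$. For each $k$, the third kind dominates $\eta^2$ times the Laplacian form of a connected graph. It therefore controls the squared deviations of $(Z_u)_{kk}$ from their mean over $u$. Since $\lambda\le1$, the claim follows. ∎

**Lemma B.4 (Deformation).** *Under overlap, there are $t_0,C>0$ depending only on $K,M,\eta$, and models $\theta_t=(P^t,w^t)$ for $0<t\le t_0$, with these properties.*

*(a) Each law, each weight and the gap of $\theta_t$ is within a factor $1\pm Ct$ of its value in $\theta$.*

*(b) The observed laws satisfy $\chi^2(F^t\,\|\,F)\le Ct^2\lambda$.*

*(c) In some view, $P_l^t=P_l+\gamma(P_k-P_l)$ for some $k\ne l$ and $|\gamma|\ge t/C$.*

*Proof.* Let $k,l,x,y$ attain (2). Set

$$\Omega_u=x_ue_ke_l^\top-y_ue_le_k^\top,\qquad g_u=\exp(t\Omega_u).$$

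Define $\tilde P_j^{(u)}=\sum_i(g_u)_{ij}P_i^{(u)}$, and let $c_{uj}=1+O(t)$ be its mass. The new laws are $\tilde P_j^{(u)}/c_{uj}$. The new weights, before normalization, are

$$\tilde w_j(S)=w_j(S)\prod_{u\in S}c_{uj}\quad(|S|\ge2),\qquad \tilde w_j(\{u\})=c_{uj}\big(g_u^{-1}w(\{u\})\big)_j.$$

By overlap, these laws and weights are within a factor $1+O(t)$ of the old ones. In particular they are nonnegative. Let $w^t=\tilde w/z$, where $z$ is the total of $\tilde w$.

For any two clusters $i,j$, substitute $x_u'=x_uc_{ui}/c_{uj}$ and $y'_u=y_uc_{uj}/c_{ui}$ in the new form $Q_{ij}$. Each square becomes the corresponding old square times $1+O(t)$. This completes (a).

One of the $2M$ coordinates of $(x,y)$ has size at least $(2M)^{-1/2}$. By symmetry, say it is $x_u$. Then (c) holds with $\gamma=(g_u)_{kl}/c_{ul}=tx_u+O(t^2)$.

For (b), let $\tilde F$ be the observed measure before division by $z$. It equals $F$ on singletons. For $|S|\ge2$, the difference $\tilde F_S-F_S$ is a combination of products of the old laws, with coefficient tensor

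$$\Delta_S=\Big(\bigotimes_{u\in S}g_u\Big)D_S-D_S=\int_0^t\Big(\bigotimes_{u\in S}e^{\tau\Omega_u}\Big)\sum_{u\in S}\Omega_u\cdot_uD_S\,d\tau.$$

Reading off entries as in Lemma B.3 gives

$$\sum_{|S|\ge2}\frac1{p_S}\Big\|\sum_{u\in S}\Omega_u\cdot_uD_S\Big\|^2=Q_{kl}(x,y)=\lambda.$$

Thus $\sum_S\|\Delta_S\|^2/p_S\le Ct^2\lambda$, and so $|z-1|\le Ct\sqrt\lambda$. With $\nu_S=\bigotimes_{u\in S}P_1^{(u)}$, overlap gives $F_S\ge\eta^Mp_S\nu_S$ and $|\tilde F_S-F_S|\le C\|\Delta_S\|\nu_S$. These bounds imply (b). ∎

**Proof of Theorem 3.3.** *(1)* Let $(P',w')$ be a competitor, and fix $u$ and $k$. By connectivity, some pattern $S$ contains $u$ and another view $v$, with $w_k(S)>0$. In $F_S$, integrate view $v$ against a function dual to $P_k^{(v)}$, and integrate out the remaining views other than $u$. The result is $w_k(S)P_k^{(u)}$, and it lies in the span of the $P_j'^{(u)}$. Hence $(P_j'^{(u)})_j$ and $(P_k^{(u)})_k$ are bases of the same space.

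Fix $j$. Let $Z_u$ be the matrix, in the true basis, of the projection onto $P_j'^{(u)}$ along the competitor's other laws. For every $u\in S$, the tensor $Z_u\cdot_uD_S$ represents the same measure $w_j'(S)\bigotimes_{m\in S}P_j'^{(m)}$. So $\mathcal E(Z)=0$.

By Lemma B.3, all $Z_u$ equal one diagonal projection of rank one. Thus there is one $k$ with $P_j'^{(u)}=P_k^{(u)}$ for all $u$. Linear independence makes $j\mapsto k$ a bijection and determines the weights.

*(2)* If $\lambda=0$, the models of Lemma B.4 have the same observed law as $\theta$. Their component laws differ from those of $\theta$ and converge to them as $t\to0$. So for small $t$ they are not relabelings.

For $M\ge3$, the mechanism that always shows all views has a positive gap. By part 1, the law of the complete views determines the component laws. It therefore differs between $\theta$ and $\theta_t$. ∎

**Proof of Corollary 3.4.** Fix $k\ne l$ and write $r_{uv}=w_k(\{u,v\})/w_l(\{u,v\})$.

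*(1)* The equation $Q_{kl}=0$ says that $x_u=r_{uv}y_v$ on each oriented pair, and that $x_u=y_u=0$ on each larger pattern. If a larger pattern exists, these zeros propagate to all views.

Suppose there is none. If $\log r_{uv}=a_u+a_v$, then $x_u=e^{a_u}$, $y_u=e^{-a_u}$ is a solution. Conversely, a nonzero solution is nonzero throughout a component of the bipartite double cover of the graph. If the graph is not bipartite, this cover is connected, and $a_u=\frac12\log|x_u/y_u|$ represents $\log r$. If it is bipartite, $x$ is nonzero on one side and $y$ on the other. Take $a=\log|x|$ on the first side and $a=-\log|y|$ on the second.

*(2)* The map $a\mapsto(a_u+a_v)$ has rank $M-1$ on a connected bipartite graph, and rank $M$ on any other connected graph. It is onto exactly for the listed graphs. Otherwise additivity is a null condition on $w$.

*(3)* Let $B_{kl}$ denote the bracket, which is bounded. The minimizing $a$ is also bounded. Substituting $x=e^a$ and $y=e^{-a}$ gives $\min Q_{kl}\le CB_{kl}$.

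For the converse, let $(x,y)$ be a unit minimizer with value $Q$. We may assume that $Q$ is below a small constant. We have $|x_u-r_{uv}y_v|\le C\sqrt Q$ for all $u\ne v$. The double cover is connected, so all coordinates have the same sign and size at least $c$. The first term of $B_{kl}$ is therefore at most $CQ$. Taking logarithms and averaging the two orientations of each pair, with $a_u=\frac12\log(x_u/y_u)$, bounds the second term by $CQ$. ∎

### B.4 Proofs for Section 3.3

**Proof of Theorem 3.5.**

*Step 1 (sampling error).* Put $G_S=F_S/\sqrt{p_S}$, with $G_S=0$ if $p_S=0$, and

$$\varepsilon^2=\sum_S\big(\|\hat G_S-G_S\|^2+\|\hat F_S-F_S\|^2\big).$$

Let $f_S$ and $\hat f_S$ be the true and empirical laws given $R=S$. Then

$$\|\hat G_S-G_S\|\le\sqrt{\hat p_S}\,\|\hat f_S-f_S\|+\big|\sqrt{\hat p_S}-\sqrt{p_S}\big|.$$

Each term on the right has second moment at most $1/N$. Hence $\mathbb E\varepsilon^2\le C/N$, however rare the patterns are.

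We show that $\ell\le C\delta$ whenever $\delta=\varepsilon/\sqrt\lambda$ is below a small constant. Since $\ell$ is bounded, this proves part 1. Note that $\varepsilon\le\delta$.

*Step 2 (subspaces).* The population matrix in line 2 of the algorithm has the form $A_uW_u$, where

$$W_uW_u^\top\succeq c\operatorname{diag}_k\Big(\sum_{S\ni u,\,|S|\ge2}\frac{w_k(S)^2}{p_S}\Big)\succeq c\eta^2I.$$

Here we used that the vectors $\bigotimes_{m\in S\setminus u}P_k^{(m)}$ are distinct columns of a Kronecker product with least singular value at least $\sigma^M$. Best rank-$K$ approximation gives $\|(I-U_uU_u^\top)A_uW_u\|\le2\varepsilon$.

So $B_u=U_u^\top A_u$ satisfies $\|U_uB_u-A_u\|\le C\varepsilon$, and both $B_u$ and $B_u^{-1}$ are bounded. Moreover, $\hat H_S$ is within $\varepsilon$ of $H_S=(\bigotimes_{u\in S}B_u)D_S/\sqrt{p_S}$.

*Step 3 (the kernel).* Define $\mathcal L$ from $H$ as in line 3. Then $\|\mathcal LZ\|^2\asymp\mathcal E\big((B_u^{-1}Z_uB_u)_u\big)$. By Lemma B.3, the kernel of $\mathcal L$ is

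$$\mathcal Z=\big\{(B_u\operatorname{diag}(t)B_u^{-1})_u:t\in\mathbb R^K\big\},$$

and $\|\mathcal LZ\|\ge c\sqrt\lambda\operatorname{dist}(Z,\mathcal Z)$.

Since $\|\hat{\mathcal L}-\mathcal L\|\le C\varepsilon$, the min-max principle gives $\|\hat{\mathcal L}Z^j\|\le C\varepsilon$. Thus each $Z^j$ is within $C\delta$ of $\mathcal Z$. Their projections onto $\mathcal Z$ form a nearly orthonormal basis. The corresponding vectors $t^1,\dots,t^K\in\mathbb R^K$ therefore form a basis with singular values between $c$ and $C$.

*Step 4 (separated eigenvalues).* Let $t(\tau)=\sum_j\tau^{j-1}t^j$. For $k\ne l$, the polynomial $t_k(\tau)-t_l(\tau)$ has degree less than $K$ and coefficient norm at least $c$. By interpolation, there is $c'>0$ such that its absolute value is below $c'$ at no more than $K-1$ grid points. Since $(K-1)\binom K2<K^3$, some grid point separates all entries of $t(\tau)$ by $c'$.

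At every grid point, $B_u^{-1}Z_u(\tau)B_u=\operatorname{diag}t(\tau)+O(\delta)$. By Gershgorin's theorem, the eigenvalues of $Z_u(\tau)$ can be matched to the entries of $t(\tau)$ within $C\delta$. So the selected $\tau$ separates these entries by at least $c'/2$.

Each $Z_u(\tau)$ then has simple real eigenvalues, in the same cluster order for all $u$. Its eigenvectors are within $C\delta$ of the directions of the columns of $B_u$. Step 2 now gives $\|\hat P_k^{(u)}-P_k^{(u)}\|\le C\delta$ after one relabeling. The least-squares problems in line 6 are well conditioned, so $\|\hat w-w\|\le C\delta$ as well.

*Step 5 (lower bound).* Take $\theta'=\theta_t$ from Lemma B.4, with $t=c\min\{1,(N\lambda)^{-1/2}\}$ and $c$ small. Part (a) of the lemma gives the required properties of $\theta'$. By part (b) and Pinsker's inequality, the two $N$-sample laws are within $\frac12$ in total variation.

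By part (c) and $\sigma_{\min}(A_m)\ge\sigma$, the identity labeling has error at least $c''t$. Every other labeling has error bounded below by a constant. So $\ell(\theta,\theta')\ge c''t$, and Le Cam's two-point inequality finishes the proof. ∎

### B.5 Proofs for Section 3.4

**Proof of Theorem 3.6.** Primes denote the competitor, and $B_m\chi=\mathbb E[\chi(X^{(m)})\mid C]$. Take $\phi_0=1$. Let $e_v$ be the unit multi-index for $v\ge4$, and set $e_3=0$.

*Step 1 (the statistics transfer).* For $v\ge3$ we have $\varpi_{\{1,v\}}H^\alpha=\varpi_{\{2,v\}}r_3H^{\alpha+e_v}$. So for bounded $\chi$,

$$\mathbb E\big[\phi_\alpha(X^{(1)})\chi(X^{(v)});R=\{1,v\}\big]=\mathbb E\big[\psi_{\alpha+e_v}(X^{(2)})\chi(X^{(v)});R=\{2,v\}\big].$$

This identity and the integrability of both sides are properties of the observed law. They therefore hold for the competitor. Injectivity of its view $v$ gives $r_v'B_1'\phi_\alpha=B_2'\psi_{\alpha+e_v}$. Comparing with the case $v=3$ yields $B_1'\phi_{\alpha+e_v}=(r_v'/r_3')B_1'\phi_\alpha$. By induction, $B_1'\phi_\alpha=H'^\alpha$.

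*Step 2 (matching the contents).* Put $\nu=\varpi_{\{1,3\}}\mu$, and define $\nu'$ likewise. Step 1 and the observed law on the pattern $\{1,3\}$ give

$$\int h(H)\,B_3\chi\,d\nu=\int h(H')\,B_3'\chi\,d\nu' \tag{6}$$

for every polynomial $h$. With $\chi=1$, the growth of the moments shows that $H'$ is essentially bounded. Compactly supported signed measures are determined by their moments, so (6) holds for all bounded Borel $h$.

By the Lusin–Souslin theorem, $H$ has a Borel inverse on its Borel image. Thus $\Phi=H^{-1}\circ H'$ is defined almost surely and sends $\nu'$ to $\nu$.

*Step 3 (the first kernel).* For bounded $\phi$, apply (6) with $h=(B_1\phi)\circ H^{-1}$. The left side is an observed moment, so it also equals $\int B_1'\phi\,B_3'\chi\,d\nu'$. Injectivity of the competitor's third view gives $B_1'\phi=(B_1\phi)\circ\Phi$.

The competitor's first kernel is therefore a function of $\Phi$. It annihilates $f-\mathbb E'[f\mid\Phi]$ for every $f\in L^1(\mu')$, and injectivity forces this difference to vanish. So $\Phi$ is invertible between sets of full measure. We use it to identify the two content spaces. The measures $\mu$ and $\mu'$ are then equivalent.

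*Step 4 (propagation).* Suppose the kernels of view $u$ agree, and let $u\in S$. For any bounded function $\chi$ of the other views in $S$, injectivity of view $u$ gives

$$\varpi_S\,\mathbb E[\chi\mid C]\,\mu=\varpi_S'\,\mathbb E'[\chi\mid C]\,\mu'.$$

Taking $\chi=1$ shows that $\varpi_S\mu=\varpi'_S\mu'$. If $\varpi_S>0$, all kernels in $S$ then agree.

Apply this to $S=\{1,v\}$ for each $v\ge3$, and then to $S=\{2,3\}$. All kernels agree, so $\varpi_S\mu=\varpi_S'\mu'$ for every $S$. Summing over $S$ gives $\mu=\mu'$, and hence $\varpi=\varpi'$. ∎
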